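\documentclass[11pt]{article}

\usepackage{amsmath,amssymb}
\usepackage[margin=1.15in]{geometry}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{Remark}{Remark}[section]
\numberwithin{equation}{section}

\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\G{\mathbb{G}}
\def\P{\mathbb{P}}
\def\Q{\mathbb{Q}}
\def\Ac{\mathcal{A}}
\def\Cc{\mathcal{C}}
\def\Dc{\mathcal{D}}
\def\Ec{\mathcal{E}}
\def\Fc{\mathcal{F}}
\def\Gc{\mathcal{G}}
\def\Hc{\mathcal{H}}
\def\Lc{\mathcal{L}}
\def\Yc{\mathcal{Y}}
\def\eps{\varepsilon}
\def\one{\mathbf{1}}
\def\ep{\hbox{ }\hfill$\Box$\medskip}

\begin{document}

\title{A short proof of the liquid limit for optimal investment\\ with random discrete order flow}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the illiquid market of Gassiat, Pham and S\^{\i}rbu. The price is an inhomogeneous exponential L\'evy process, with a nondegenerate Brownian part and integrable large jumps, and it is seen and traded only at independent Poisson times which accumulate at the horizon. These authors proved that, when the arrival intensity becomes large on every time interval, the optimal expected utility tends to the value of the Merton problem without short sales. We give a short proof, valid for every concave nondecreasing utility on $(0,\infty)$. It rests on dominated convergence and a monotone class argument, and needs neither dynamic programming nor an enlargement of filtration. Separately, we simplify their solution of the dynamic programming equation by means of an explicit supersolution, and we recover their optimal strategy when marginal utility vanishes at infinity.
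\end{abstract}

\vspace{3mm}

\noindent {\bf Key words:} illiquid market, random trading times, discrete observation, utility maximization, no-short sale constraint, dynamic programming.

\vspace{3mm}

\noindent {\bf MSC Classification (2020):} 91G10, 93E20, 60G51, 60H05.

\vspace{3mm}

\noindent {\bf JEL Classification:} G11, C61.

\section{Introduction}

An investor in a thin market has two handicaps. She must wait for a counterparty before she can rebalance, and while she waits she sees no price. The continuous-time model is a reasonable idealization of such a market only if the cost of both handicaps disappears as quotes become frequent.

Gassiat, Pham and S\^{\i}rbu \cite{GPS} proved that it does, in a finite-horizon model where quotes arrive according to an inhomogeneous Poisson process. They solve the dynamic programming equation (DPE) of the illiquid investor, verify that the solution yields her value and an optimal strategy, and then show that this value converges to that of a continuously trading investor who may neither borrow nor sell short. These are Theorems 3.1, 3.2 and 4.1 of \cite{GPS}; we refer throughout to the arXiv version. Our main purpose is a simpler proof of the convergence theorem. We also reprove the other two.

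Poisson trading times appear earlier in Rogers and Zane \cite{RZ} and Matsumoto \cite{Mat}, where the price is always visible, and in Pham and Tankov \cite{PT}, where it is not. Kardaras and Platen \cite{KP} approximate wealth processes without short sales by simple trading, for an investor who keeps the full price information. Convergence of values along discrete-time markets has since been studied by Bayraktar, Dolinsky and Guo \cite{BDG} and by Kreps and Schachermayer \cite{KS}. In both papers the limit price is continuous and the approximating prices have bounded steps in a suitable sense. This excludes even a sampled Black--Scholes price, see \cite[Example 3.1]{BDG}, so their results do not cover the present model.

The only earlier proof of the convergence theorem that we know is the one in \cite{GPS}. It begins with the verification theorem, which relies on convex duality and on estimates for positive and negative moments of the wealth. The verification is repeated in a larger filtration, to show that prices between quotes are of no use to the investor. The Merton problem is then moved to a filtration containing all the arrival times, and the approximation theorems of \cite{KP} are applied there.

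We use none of these steps. Once the arrival times are frozen, an illiquid strategy is just a liquid strategy whose proportion in the stock drifts between quotes according to an explicit formula. This gives the upper bound. For the lower bound, we write a liquid strategy as a function $g$ of the past price chart, viewed as a point of $L^1(0,T)$, and let the illiquid investor apply $g$ to the chart drawn from her quotes. If $g$ is continuous, her proportions converge \emph{pointwise} as the mesh tends to zero. A single dominated convergence lemma then handles discrete trading, discrete observation, and the passage from continuous to Borel $g$. Working with proportions and with the logarithm of wealth, and keeping a cash reserve in order to apply Fatou's lemma, are ideas from \cite{KP}, which also uses a monotone class argument. Continuous functionals of the price serve to pass from one market to another in \cite[Lemma 4.1]{BDG} and \cite[Proposition 2]{KS}.

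For the DPE we keep the iteration and verification scheme of \cite{GPS}, which is classical (see \cite{BS}). Jensen's inequality replaces duality, and the cash reserve, together with a bound on the mean wealth, replaces the moment estimates. As a result, three hypotheses of \cite{GPS} are not needed for any of the three theorems: the square integrability {\bf (NA)} of the market price of risk, the power bounds {\bf (HU)} on the utility, and the additional conditions {\bf (HI)} on the jumps.

Section 2 recalls the model and explains how to freeze the arrival times. Section 3 states the investment problem and solves it by dynamic programming. Section 4 proves the convergence theorem, and can be read directly after Remark \ref{cash}.

\section{The market model and the wealth processes}

Fix a horizon $T<\infty$, an initial capital $X_0>0$ and a probability space $(\Omega,\Gc,\P)$. Cash earns no interest. The stock price is the stochastic exponential $S=\Ec(L)$, and we make the same assumption on $L$ as in \cite{GPS}.

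\vspace{2mm}

\noindent {\bf (HL)} The process $L$ is a semimartingale with independent increments, with $\Delta L>-1$ and $\Delta L_T=0$, of the form
\[
L_t=\int_0^t b(u)\,du+\int_0^t c(u)\,dB_u+\int_0^t\!\int_{-1}^\infty y\,(\mu-\nu)(du,dy),\qquad 0\le t\le T.
\]
Here $b\in L^1(0,T)$, $c\in L^2(0,T)$ and $c>0$. The Brownian motion $B$ is independent of the jump measure $\mu$, whose deterministic compensator $\nu$ integrates $y\one_{\{y>1\}}$.

\vspace{2mm}

After discarding a null set, every path of $S$ is right-continuous with left limits, and $S,S_->0$. Let $\G^S=(\Gc^S_t)$ be the usual augmentation of the natural filtration of $S$, and $\Dc(S)$ the set of $\G^S$-predictable processes $(\pi_t)_{0<t<T}$ with values in $[0,1]$. We set $\pi_0=\pi_T=0$, which does not affect integrals against $L$. A \emph{liquid} investor who keeps the proportion $\pi\in\Dc(S)$ of her wealth in the stock has the wealth process
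\[
X^{(\pi)}=X_0\,\Ec\Big(\int_0^\cdot\pi\,dL\Big),
\]
which is strictly positive on $[0,T]$ and does not jump at $T$. The process $X^{(\pi)}e^{-\int_0^\cdot\pi b\,du}$ is a positive local martingale. Hence
\begin{equation}\label{mean}
\beta X^{(\pi)}\ \mbox{ is a supermartingale, where }\ \beta(t)=\exp\int_t^T|b(u)|\,du .
\end{equation}

The \emph{illiquid} investor receives quotes at time $\tau_0=0$ and at the jump times $\tau_1<\tau_2<\cdots$ of a Poisson process independent of $S$. Its deterministic intensity $\lambda:[0,T)\to(0,\infty)$ satisfies
\begin{equation}\label{intensity}
\int_0^t\lambda(u)\,du<\infty\ \mbox{ for }t<T,\qquad \int_0^T\lambda(u)\,du=\infty,
\end{equation}
so that $\tau_n\uparrow T$ a.s. Her information at time $\tau_n$ is $\Fc_n=\sigma(\tau_j,S_{\tau_j}:j\le n)$. Put $Z_n=S_{\tau_n}/S_{\tau_{n-1}}-1$, and let $p(t,s,dz)$ be the law of $S_s/S_t-1$. Given the Markov chain $\tau=(\tau_n)$, the $Z_n$ are independent with laws $p(\tau_{n-1},\tau_n,dz)$. Therefore the conditional law of $(\tau_{n+1},Z_{n+1})$ given $\Fc_n$ is $K_{\tau_n}$, where
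\begin{equation}\label{kernel}
K_t(ds,dz)=\lambda(s)e^{-\int_t^s\lambda(u)du}\,p(t,s,dz)\,ds,\qquad t<s<T,\ z>-1.
\end{equation}
A strategy is an $(\Fc_n)$-adapted sequence $\alpha=(\alpha_n)_{n\ge0}$ of amounts placed in the stock. Its wealth starts from $X_0$ and obeys
\[
X_{\tau_{n+1}}=X_{\tau_n}+\alpha_nZ_{n+1}.
\]
We write $\alpha\in\Ac$ if $X_{\tau_n}\ge0$ for all $n$.

\begin{Remark}\label{rules}
{\rm {\it Trading rules.} For $t<s$, the variable $\ln(S_s/S_t)$ is the sum of a nondegenerate Gaussian variable and an independent one, so $p(t,s,\cdot)$ has full support in $(-1,\infty)$. Thus $\alpha\in\Ac$ if and only if $0\le\alpha_n\le X_{\tau_n}$ for all $n$, and then $X_{\tau_n}>0$. By the Doob--Dynkin lemma, $\Ac$ consists exactly of the strategies
\[
\alpha_n=\varphi_n\big((\tau_j,S_{\tau_j})_{j\le n}\big)\,X_{\tau_n},
\]
where the $\varphi_n$ are Borel functions with values in $[0,1]$. We call $\varphi=(\varphi_n)$ a \emph{rule}.}
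\end{Remark}

A \emph{grid} is a deterministic sequence $\theta=(t_n)$ with $0=t_0<t_1<\cdots$ and $t_n\uparrow T$. Its mesh is $|\theta|=\sup_n(t_{n+1}-t_n)$. For a rule $\varphi$ and a grid $\theta$, define $\pi^{\varphi,\theta}\in\Dc(S)$ by
\begin{equation}\label{drift}
\pi^{\varphi,\theta}_t=\frac{a_nS_{t-}}{(1-a_n)S_{t_n}+a_nS_{t-}}\quad\mbox{for }t_n<t\le t_{n+1},
\qquad a_n=\varphi_n\big((t_j,S_{t_j})_{j\le n}\big).
\end{equation}
This is the familiar weight of the stock in a portfolio that is set to $a_n$ at time $t_n$ and then left alone.

\begin{Lemma}\label{freeze}
Assume {\bf (HL)}, and let $\alpha\in\Ac$ be given by the rule $\varphi$. Then $X_T:=\lim_nX_{\tau_n}$ exists a.s.\ in $(0,\infty)$, and its conditional law given $\tau=\theta$ is the law of $X_T^{(\pi^{\varphi,\theta})}$. Moreover, $\E[X_T]$ and all the $\E[X_{\tau_n}]$ are at most $\beta(0)X_0$.
\end{Lemma}
{\bf Proof.} Fix $\theta$ and let $\pi=\pi^{\varphi,\theta}$. On $[t_n,t_{n+1}]$, the process $R=1-a_n+a_nS/S_{t_n}$ starts from $1$ and satisfies $dR=(a_nS_-/S_{t_n})\,dL=R_-\pi\,dL$. Hence it equals $X^{(\pi)}/X^{(\pi)}_{t_n}$ there, and
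\[
X^{(\pi)}_{t_n}=X_0\prod_{j<n}\Big(1-a_j+a_j\frac{S_{t_{j+1}}}{S_{t_j}}\Big).
\]
The right side is a measurable function of $(\theta,S)$ whose value at $(\tau,S)$ is $X_{\tau_n}$. By independence, the conditional law of the sequence $(X_{\tau_n})_n$ given $\tau=\theta$ is the law of $(X^{(\pi)}_{t_n})_n$. The latter converges a.s.\ to $X_T^{(\pi)}\in(0,\infty)$. The bounds on the means follow from \eqref{mean}. \ep

\section{Optimal investment and the dynamic programming equation}

From now on, $U:(0,\infty)\to\R$ is concave and nondecreasing. In particular, $U$ is continuous and $U(x)\le C(1+x)$ for some $C>0$. The value of the illiquid investor is
\begin{equation}\label{value}
V_0=\sup_{\alpha\in\Ac}\E[U(X_T)].
\end{equation}
By Lemma \ref{freeze}, these expectations are well defined in $[-\infty,\infty)$.

\begin{Remark}\label{cash}
{\rm {\it A cash reserve.} For $\eps\in(0,1)$, let $U_\eps(x)=U(\eps X_0+(1-\eps)x)$. Monotonicity and concavity give
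\begin{equation}\label{Ueps}
U_\eps\ge U(\eps X_0)\qquad\mbox{and}\qquad U_\eps\ge\eps U(X_0)+(1-\eps)U.
\end{equation}
If $\alpha\in\Ac$ has wealth $X$, then $(1-\eps)\alpha\in\Ac$ has wealth $\eps X_0+(1-\eps)X$. Hence $\E[U_\eps(X_T)]\le V_0$.}
\end{Remark}

Let $\Cc_U$ be the set of Borel functions $w$ on $[0,T)\times(0,\infty)$ that are concave in $x$ and satisfy $U(x)\le w(t,x)\le C(1+x)$ for some $C=C(w)>0$. For $w\in\Cc_U$ put
\[
\Lc^aw(t,x)=\int w\big(s,x(1+az)\big)\,K_t(ds,dz),\qquad \Lc w=\sup_{a\in[0,1]}\Lc^aw.
\]
The DPE of \cite{GPS} asks for $w\in\Cc_U$ such that
\begin{equation}\label{DPE}
\Lc w=w,\qquad \lim_{t\uparrow T,\ x'\to x}w(t,x')=U(x)\quad\mbox{for all }x>0.
\end{equation}

\subsection{The operator $\Lc$ and an explicit supersolution}

The first lemma is routine. It corresponds to \cite[Lemma 3.2]{GPS} and is proved in much the same way.

\begin{Lemma}\label{operator}
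Assume {\bf (HL)} and let $w\in\Cc_U$. Then $\Lc w\in\Cc_U$. The supremum defining $\Lc w$ may be restricted to rational $a\in[0,1)$, and it is attained in $[0,1]$ at a Borel function of $(t,x)$.
\end{Lemma}
{\bf Proof.} The integrand of $\Lc^aw(t,x)$ is concave and continuous in $a$. It is at most $C(1+x(2+z))$, and $\int(1+z)\,dK_t\le\beta(0)$ by \eqref{mean} with $\pi=1$. For $a<1$ it is at least $U((1-a)x)$. So $a\mapsto\Lc^aw(t,x)$ is concave, finite on $[0,1)$, and upper semicontinuous by Fatou's lemma. It is therefore continuous from $[0,1]$ to $[-\infty,\infty)$. Consequently rational $a<1$ suffice, $\Lc w$ is Borel, and there is a smallest maximizer $\hat a(t,x)$. It is Borel because
\[
\{\hat a\le r\}=\Big\{\sup_{a\in\Q\cap[0,r]}\Lc^aw=\Lc w\Big\},\qquad 0\le r\le1.
\]
The upper bound on the integrand gives the linear growth of $\Lc w$, and $\Lc w\ge\Lc^0w\ge U$. Finally, $\int w(s,x+yz)\,dK_t$ is jointly concave in $(x,y)$ on $\{x>0,\ 0\le y\le x\}$, so its supremum over $y$ is concave in $x$. \ep

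\begin{Lemma}\label{super}
Assume {\bf (HL)}. The function $f(t,x)=U(\beta(t)x)$ belongs to $\Cc_U$ and satisfies $\Lc f\le f$.
\end{Lemma}
{\bf Proof.} We have $f\in\Cc_U$ since $1\le\beta\le\beta(0)$. For $t<s$, both $\beta(s)$ and $\beta(s)\E[S_s/S_t]$ are at most $\beta(t)$, by \eqref{mean}. Jensen's inequality gives, for $a\in[0,1]$,
\[
\Lc^af(t,x)\le U\Big(x\int\beta(s)(1+az)\,K_t(ds,dz)\Big)\le U(\beta(t)x).
\]
\ep

\subsection{Solving the DPE by iteration}

Set $v_0=U$ and $v_{m+1}=\Lc v_m$.

\begin{Theorem}\label{fixed}
Assume {\bf (HL)}, and let $U$ be concave and nondecreasing. Then $v_m$ increases to a function $v^*\in\Cc_U$ which solves \eqref{DPE}, and
\begin{equation}\label{squeeze}
U(x)\le v^*(t,x)\le U(\beta(t)x).
\end{equation}
\end{Theorem}
{\bf Proof.} The operator $\Lc$ is monotone, and $U\le\Lc U\le\Lc f\le f$. By induction, $v_m\le v_{m+1}\le f$. The limit $v^*$ thus lies in $\Cc_U$ and satisfies \eqref{squeeze}, which implies the terminal condition because $\beta(t)\to1$ as $t\uparrow T$. For $a<1$ the integrands of $\Lc^av_m$ are bounded below by $U((1-a)x)$, so monotone convergence yields
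\[
\Lc v^*=\sup_{a<1}\,\sup_m\Lc^av_m=\sup_m\,\sup_{a<1}\Lc^av_m=\sup_mv_{m+1}=v^*.
\]
\ep

\subsection{Verification and the optimal feedback}

\begin{Theorem}\label{verif}
Assume {\bf (HL)}, and let $U$ be concave and nondecreasing, with right derivative satisfying $U'(\infty)=0$. Then $V_0=v^*(0,X_0)$. There is a Borel function $\hat\pi$ with values in $[0,1]$ such that $\hat\pi(t,x)$ maximizes $a\mapsto\Lc^av^*(t,x)$. For any such function, the feedback strategy
\[
\hat\alpha_n=\hat\pi(\tau_n,\hat X_{\tau_n})\hat X_{\tau_n},\qquad
\hat X_{\tau_{n+1}}=\hat X_{\tau_n}+\hat\alpha_nZ_{n+1},\qquad \hat X_0=X_0,
\]
belongs to $\Ac$ and is optimal.
\end{Theorem}
{\bf Proof.} Lemma \ref{operator} provides $\hat\pi$, and $\hat\alpha\in\Ac$ by Remark \ref{rules}. For any $\alpha\in\Ac$, the positive part of $v^*(\tau_n,X_{\tau_n})$ is integrable by Lemma \ref{freeze}. By \eqref{kernel} and $\Lc v^*=v^*$,
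\[
\E[v^*(\tau_{n+1},X_{\tau_{n+1}})]=\E\big[\Lc^{\alpha_n/X_{\tau_n}}v^*(\tau_n,X_{\tau_n})\big]\le\E[v^*(\tau_n,X_{\tau_n})],
\]
with equality for $\hat\alpha$. Hence
\begin{equation}\label{supermart}
\E[v^*(\tau_n,X_{\tau_n})]\le v^*(0,X_0)=\E[v^*(\tau_n,\hat X_{\tau_n})],\qquad n\ge0.
\end{equation}

Apply the inequality in \eqref{supermart} to the strategy $(1-\eps)\alpha$. Since $v^*\ge U$, we get $\E[U_\eps(X_{\tau_n})]\le v^*(0,X_0)$. Fatou's lemma and \eqref{Ueps} then give
\[
\eps U(X_0)+(1-\eps)\E[U(X_T)]\le\E[U_\eps(X_T)]\le v^*(0,X_0).
\]
Letting $\eps\to0$ shows that $V_0\le v^*(0,X_0)$.

On the other hand, $v^*(\tau_n,\hat X_{\tau_n})\to U(\hat X_T)$ a.s.\ by the terminal condition. By \eqref{squeeze}, the positive parts are at most $U^+(\beta(0)\hat X_{\tau_n})$. They are uniformly integrable, because $U^+(x)=o(x)$ at infinity and $(\hat X_{\tau_n})$ is bounded in $L^1$. The reverse Fatou lemma and the equality in \eqref{supermart} give $\E[U(\hat X_T)]\ge v^*(0,X_0)$. \ep

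\section{Convergence to the liquid market}

We now let the intensity vary, and write $V_0^\lambda$ for the value \eqref{value}. The value of the liquid investor is
\[
V_0^M=\sup_{\pi\in\Dc(S)}\E\big[U(X_T^{(\pi)})\big],
\]
which is finite by \eqref{mean}. This is the Merton problem without short sales of stock or cash: a wealth process $X=X_0+\int H\,dS$ with $0\le HS_-\le X_-$ is $X^{(\pi)}$ for $\pi=HS_-/X_-$ (with $0/0=0$), and conversely.

\begin{Theorem}\label{main}
Assume {\bf (HL)}, and let $U$ be concave and nondecreasing. Let $(\lambda_k)$ be intensities satisfying \eqref{intensity} and
\begin{equation}\label{large}
\lim_{k\to\infty}\int_t^s\lambda_k(u)\,du=\infty\qquad\mbox{for all }0\le t<s<T.
\end{equation}
Then $V_0^{\lambda_k}\le V_0^M$ for every $k$, and $V_0^{\lambda_k}\to V_0^M$.
\end{Theorem}

\begin{Remark}
{\rm Theorem 4.1 of \cite{GPS} assumes that $\sum_k\exp(-\int_t^s\lambda_k(u)\,du)<\infty$ for all $t<s<T$. This implies \eqref{large}, so that theorem is contained in the one above.}
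\end{Remark}

The upper bound will be immediate from Lemma \ref{freeze}. We prepare the lower bound in three steps. Fix $\eps\in(0,1)$, and set
\[
J(\pi)=\E\big[U_\eps(X_T^{(\pi)})\big],\qquad\pi\in\Dc(S).
\]

\vspace{2mm}

\noindent {\bf Step 1}: pointwise limits of proportions. We use the dominated convergence theorem for stochastic integrals \cite[Theorem I.4.31]{JS}: if uniformly bounded predictable processes converge pointwise, then their integrals against a fixed semimartingale converge in probability to the integral of the limit.

\begin{Lemma}\label{lsc}
If $\pi^j,\pi\in\Dc(S)$ and $\pi^j\to\pi$ pointwise on $(0,T)\times\Omega$, then $J(\pi)\le\liminf_jJ(\pi^j)$.
\end{Lemma}
{\bf Proof.} With $h(y)=y-\ln(1+y)$, the Dol\'eans-Dade formula reads
\begin{equation}\label{log}
\ln\frac{X_T^{(\pi^j)}}{X_0}=\int_0^T\pi^j_t\,dL_t-\frac12\int_0^T(\pi^j_t)^2\,d\langle L^c\rangle_t-\sum_{t<T}h(\pi^j_t\Delta L_t),
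\end{equation}
where $L^c$ is the continuous martingale part of $L$. The function $h$ is convex and nonnegative with $h(0)=0$, so $0\le h(\pi^j_t\Delta L_t)\le h(\Delta L_t)$. Also $\sum_th(\Delta L_t)<\infty$ a.s., because $h(y)=O(y^2)$ near $0$ and $\sum_t(\Delta L_t)^2<\infty$. Dominated convergence thus applies to all three terms of \eqref{log}, in probability for the first and pathwise for the other two. Hence $X_T^{(\pi^j)}\to X_T^{(\pi)}$ in probability. Since $U_\eps$ is continuous and bounded below, Fatou's lemma concludes. \ep

\vspace{2mm}

\noindent {\bf Step 2}: a liquid strategy is a function of the price chart. Let $\Yc$ be the separable Banach space $L^1(0,T)$. The \emph{chart} at time $t$ is the element $Y_t$ of $\Yc$ given by
\[
Y_t(r)=S_r\one_{\{r<t\}},\qquad 0<r<T.
\]

\begin{Lemma}\label{chart}
Up to indistinguishability, $\Dc(S)$ is the set of processes $g(Y)$ with $g:\Yc\to[0,1]$ Borel.
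\end{Lemma}
{\bf Proof.} For each $y\in\Yc$, the process $\|Y_t-y\|$ is continuous and adapted. As balls generate the Borel sets of $\Yc$, the process $Y$ is predictable, and so is $g(Y)$.

Conversely, let $\sigma(Y)$ be the $\sigma$-field generated by $Y$ on $(0,T)\times\Omega$. For $0\le u<T$, right-continuity of $S$ shows that the process
\[
\xi^u_t:=S_u\one_{\{u<t\}}=\lim_{m\to\infty}m\int_u^{u+1/m}Y_t(r)\,dr
\]
is $\sigma(Y)$-measurable. For $u\le s<T$ and a Borel set $\Gamma\subset\R$, positivity of $S$ gives
\[
(s,T)\times\{S_u\in\Gamma\}=\{\xi^s>0,\ \xi^u\in\Gamma\}.
\]
Hence $(s,T)\times A\in\sigma(Y)$ for all $A\in\sigma(S_u:u\le s)$. By taking a union over $s'\downarrow s$, the same holds for $A\in\bigcap_{s'>s}\sigma(S_u:u\le s')$. Up to evanescent sets, these rectangles generate the predictable $\sigma$-field. So each $\pi\in\Dc(S)$ is indistinguishable from a $\sigma(Y)$-measurable process, and the Doob--Dynkin lemma provides $g$. \ep

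\vspace{2mm}

\noindent {\bf Step 3}: the illiquid investor applies the same function to the chart of her quotes. For a continuous $g:\Yc\to[0,1]$, consider the rule
\begin{equation}\label{rule}
\varphi_n\big((t_j,s_j)_{j\le n}\big)=g\Big(\sum_{j<n}s_j\one_{[t_j,t_{j+1})}\Big).
\end{equation}

\begin{Lemma}\label{sample}
Let $g$ be continuous, let $\varphi$ be given by \eqref{rule}, and let $\gamma<J(g(Y))$. There is $\delta>0$ such that $J(\pi^{\varphi,\theta})\ge\gamma$ for every grid $\theta$ with $|\theta|\le\delta$.
\end{Lemma}
{\bf Proof.} By Lemma \ref{lsc}, it is enough to show that $\pi^{\varphi,\theta}\to g(Y)$ pointwise along any sequence of grids with $|\theta|\to0$. Fix $(t,\omega)\in(0,T)\times\Omega$, and for each grid let $n$ be the index with $t_n<t\le t_{n+1}$. Then $t_n$ tends to $t$ strictly from the left, so $S_{t_n}\to S_{t-}>0$. The step function $\sum_{j<n}S_{t_j}\one_{[t_j,t_{j+1})}$ is bounded by $\sup_{u\le T}S_u$ and vanishes on $[t,T)$. It tends to $S_r$ at each continuity point $r<t$ of the path, hence at all but countably many $r<t$. Thus it tends to $Y_t$ in $\Yc$, and $a_n\to g(Y_t)$. Formula \eqref{drift} now gives $\pi_t^{\varphi,\theta}\to g(Y_t)$. \ep

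The last ingredient is the Lebesgue--Hausdorff form of the monotone class theorem \cite[Theorem 11.6]{Kec}: on a metrizable space, a class of real functions that contains the continuous ones and is closed under pointwise limits of sequences contains all Borel functions. Composing with $x\mapsto\min(x^+,1)$ gives the same statement for functions with values in $[0,1]$.

\vspace{2mm}

\noindent {\bf Proof of Theorem \ref{main}.} Let $\rho_k$ be the law of the sequence of arrival times for the intensity $\lambda_k$. It is a probability measure on grids. By Lemma \ref{freeze}, the wealth generated by any rule $\varphi$ satisfies
\[
\E[U(X_T)]=\int\E\big[U\big(X_T^{(\pi^{\varphi,\theta})}\big)\big]\,\rho_k(d\theta)\le V_0^M.
\]
Hence $V_0^{\lambda_k}\le V_0^M$.

Next, the mesh tends to zero in probability. Indeed, given $\delta>0$, choose $0=u_0<\cdots<u_l=T$ with steps at most $\delta/2$. A gap between arrivals of length greater than $\delta$ contains an interval $(u_{i-1},u_i)$ with $1\le i<l$. By \eqref{large},
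\[
\rho_k(|\theta|>\delta)\le\sum_{i=1}^{l-1}\exp\Big(-\int_{u_{i-1}}^{u_i}\lambda_k(u)\,du\Big)\longrightarrow0.
\]

Put $\underline V=\liminf_kV_0^{\lambda_k}$, and let $\Hc$ be the class of Borel functions $g:\Yc\to[0,1]$ such that $J(g(Y))\le\underline V$. By Lemma \ref{lsc}, $\Hc$ is closed under pointwise limits of sequences. Let $g$ be continuous, and take $\varphi,\gamma,\delta$ as in Lemma \ref{sample}. Remark \ref{cash} and Lemma \ref{freeze} give
\[
V_0^{\lambda_k}\ \ge\ \int J(\pi^{\varphi,\theta})\,\rho_k(d\theta)\ \ge\ \gamma\,\rho_k(|\theta|\le\delta)+U(\eps X_0)\,\rho_k(|\theta|>\delta)\ \longrightarrow\ \gamma.
\]
Since $\gamma<J(g(Y))$ was arbitrary, $g\in\Hc$. Therefore $\Hc$ contains every Borel function $g:\Yc\to[0,1]$. By Lemma \ref{chart} and \eqref{Ueps},
\[
\underline V\ \ge\ \sup_{\pi\in\Dc(S)}J(\pi)\ \ge\ \eps U(X_0)+(1-\eps)V_0^M.
\]
Letting $\eps\to0$ completes the proof. \ep

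\begin{Remark}
{\rm In this proof, the particular form of $L$ served only to derive the constraint $0\le\alpha_n\le X_{\tau_n}$ and to bound expectations from above. The Poisson law served only to control the mesh. Suppose that the constraint is imposed by definition and that $\sup_{\pi\in\Dc(S)}\E[U^+(X_T^{(\pi)})]<\infty$. The same proof then gives the convergence of the values for any semimartingale $L$ with $\Delta L>-1$ and $\Delta L_T=0$, and for any random grids, independent of $S$, whose mesh tends to zero in probability.}
\end{Remark}

\end{document}
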